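# Stability of Minimal Least Squares Solutions under Rank-Preserving Perturbations: the Best Bound Uniform over Norms and Dimensions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $A$ be an $m\times n$ matrix of any rank and $b$ an $m$-vector. Let $x=A^+b\neq0$ be the minimal least squares solution of $Ax=b$, and $r=b-Ax$ its residual. We replace $A$ by a matrix $A+E$ of the same rank and ask how far $\hat x=(A+E)^+b$ can be from $x$. The least squares problem is always the Euclidean one, but data and errors may be measured in any compatible symmetric norms (§2).

DEFINITION (Pereyra [5]). $A$ is *$\varepsilon,\delta$-stable with respect to $b$* if $\|\hat x-x\|\le\varepsilon\|x\|$ whenever $\operatorname{rank}(A+E)=\operatorname{rank}A$ and $\|E\|\le\delta\|A\|$.

The main theorem of [5], Theorem 5.2, gives a sufficient condition for this property. It uses a factorization $A=BC$ through a basis $B$ of columns, and it also restricts the relative perturbation of $B$. With $\kappa=\|A\|\,\|A^+\|$, its hypotheses force $\delta<1/(2\kappa(1+\kappa))$.

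We shall solve the following problem.

PROBLEM. Put $\rho=\|A^+\|\,\|r\|/\|x\|$. Find the least $\varepsilon$, depending only on $\delta,\kappa,\rho$, for which $\varepsilon,\delta$-stability holds in all dimensions and all compatible symmetric norms.

For $\kappa>1$, and with $t=\delta\kappa$, the answer is

$$\varepsilon(\delta,\kappa,\rho)=\frac{(1-t)(1+\kappa t)(1-t+\rho t)}{(1-2t-\kappa t^2)^2}-1 \tag{1.1}$$

provided that

$$\delta<\delta_0(\kappa)=\frac1{\kappa\,(1+\sqrt{1+\kappa})}. \tag{1.2}$$

For $\delta\ge\delta_0(\kappa)$ there is no finite bound. Thus the column basis disappears, the admissible range grows from at most order $\kappa^{-2}$ to order $\kappa^{-3/2}$, and neither the range nor the bound can be improved (Theorems 4.2 and 5.4).

The exponent $3/2$ already occurs in the usual norms. For $\kappa\ge3$ we prove the following (Theorem 6.2).

- The threshold for a bound independent of the dimension is exactly $\delta_0(\kappa)$ in the $L_1$ and $L_\infty$ norms.
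- It is asymptotic to $\kappa^{-3/2}$ in every $L_s$ norm with $s\ne2$.
- In the $L_1$ norm, (1.1) is within a factor 6 of the worst case on the whole range (1.2).

Later work has mostly concerned unitarily invariant norms. For the spectral norm Wedin [9] obtained the bound $t(1+\rho)/(1-t)+t$ for all $\delta<1/\kappa$. Van der Sluis [8] and Grcar [3] studied attainability for full column rank, and Xue [10] gave estimates in $C^*$-algebras. In the spectral norm Wedin's bound is better than (1.1), and we claim no improvement there. Carrying it to other norms by equivalence costs factors that grow with the dimension. Our results show that beyond (1.2) some such loss is unavoidable.

For matrices of full rank, Björck [1] gave componentwise bounds, and Cucker, Diao and Wei [2] found mixed and componentwise condition numbers. For full column rank, a sufficient condition of order $\kappa^{-3/2}$ can also be extracted from the augmented system used in [1]. We know of no earlier determination of the best bound, or of the true threshold, in the generality of [5].

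Our upper bound starts from a form of the classical representation of an acutely perturbed pseudoinverse (see Stewart [6]). Most of the work lies in the lower bounds. They use operators on trees, which can behave very differently in $L_1$ and $L_2$. Tessera [7] used that fact to show that the Schur algebra is not inverse-closed. Thresholds for inversion in Banach algebras, analogous to (1.2), were studied by Nikolski [4].

## 2. Notation and Definitions

Scalars may be real or complex in §§3, 4 and 7. The examples of §§5 and 6 are real. Norms are fixed on the spaces of $m$-vectors and $n$-vectors.

(a) $|M|$ is the induced operator norm of $M$.

(b) A matrix norm is *compatible* if $\|M\|\ge|M|$, and *symmetric* if $\|M^*\|=\|M\|$. The smallest such norm is $\max(|M|,|M^*|)$. We use this one in all examples. On a real symmetric matrix it equals $|M|$.

(c) $X=A^+$, $P=AX$, $Q=XA$, $P'=I-P$, $Q'=I-Q$. Both $|P'|$ and $|Q'|$ are at most $1+\kappa$.

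(d) $E$ is a *perturbation* on $A$ if $\hat A=A+E$ has the same rank as $A$.

(e) $t=\delta\kappa$ and $u=t/(1-t)$. Condition (1.2) is equivalent to $t<1$ and $(1+\kappa)u^2<1$.

(f) $c=\|b\|/\|Pb\|$ is the reciprocal cosine used in [5]. Since $\|Pb\|\le\|A\|\,\|x\|$ and $\|r\|\le\|b\|+\|Pb\|$, we have $\rho\le\kappa(1+c)$. Also $c\ge1/\kappa$.

(g) $\varepsilon^*(\delta,\kappa,\rho)$ is the supremum of $\|\hat x-x\|/\|x\|$ over all dimensions, all compatible symmetric norms, all systems with the given $\kappa$ and $\rho$, and all perturbations with $\|E\|\le\delta\|A\|$.

(h) $\varepsilon_s^*(\delta,\kappa,\rho)$ is the same supremum for the $L_s$ vector norm and the matrix norm $\max(|M|,|M^*|)$. The exponent conjugate to $s$ is $s'$.

## 3. Representation of the Perturbed Pseudoinverse

LEMMA 3.1. *Let $E$ be a perturbation on $A$ with $I+XE$ nonsingular. Put*

$$G=(I+XE)^{-1}X,\qquad F=P'EG,\qquad H=GEQ',\qquad M=GG^*E^*P'E.$$

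*Then $I+M$ is nonsingular and*

$$\hat A^+=(I+H^*)(I+HH^*)^{-1}(I+M)^{-1}G\,(I+F^*). \tag{3.1}$$

*Proof.* We also have $G=X(I+EX)^{-1}$, so $QG=G=GP$. Hence $X\hat AG=X=G\hat AX$, and therefore $G\hat AG=G$. Since $G$ and $\hat A$ have the same rank, $\hat AG$ is a projection onto the range of $\hat A$, and $\hat AG\hat A=\hat A$. Splitting with $P,P'$ and with $Q,Q'$ gives

$$\hat AG=P+F,\qquad G\hat A=Q+H.$$

Because $F=P'FP$ and $H=QHQ'$, the orthogonal projections onto the ranges of $\hat A$ and $\hat A^*$ are

$$\hat P=(P+F)(I+F^*F)^{-1}(P+F^*),\qquad \hat Q=(Q+H^*)(I+HH^*)^{-1}(Q+H).$$

Now $\hat A^+=\hat A^+\hat AG\hat A\hat A^+=\hat QG\hat P$, and $G(P+F)=G=(Q+H)G$. Moreover $Q$ commutes with $HH^*$. Thus

$$\hat A^+=(I+H^*)(I+HH^*)^{-1}G(I+F^*F)^{-1}(P+F^*).$$

Finally, $F^*F=(G^*E^*P'E)G$ and $M=G(G^*E^*P'E)$. So $I+M$ is nonsingular along with $I+F^*F$, and $G(I+F^*F)^{-1}=(I+M)^{-1}G$. Since $GP=G$, (3.1) follows. ∎

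## 4. The Stability Bound. General Case

In (3.1) the possibly large projections $P'$ and $Q'$ enter the inverted factors only together with two factors of $E$. This is the source of the exponent $3/2$.

LEMMA 4.1. *Let $E$ be a perturbation on $A$ with $\|E\|\le\delta\|A\|$. Let $p\ge|P'|$ and $q\ge|Q'|$. If $t<1$ and $\max(p,q)u^2<1$, then*

$$\frac{\|\hat x-x\|}{\|x\|}\le\frac{(1+u)(1+qu)(1+\rho u)}{(1-pu^2)(1-qu^2)}-1. \tag{4.1}$$

*The same expression with $p$ in place of $\rho$ bounds $|\hat A^+-A^+|/|A^+|$.*

*Proof.* Both $|X|\,|E|$ and $|X^*|\,|E^*|$ are at most $t$. By the Neumann series,

$$|(I+XE)^{-1}-I|\le u,\qquad |G|\le(1+u)|X|,\qquad |G|\,|E|\le u,\qquad|G^*|\,|E^*|\le u.$$

Hence $|M|\le pu^2$, $|HH^*|\le qu^2$, $|H^*|\le qu$ and $|F^*|\le pu$.

Let $T$ be the product of the first three factors in (3.1). If $|T_i-I|\le e_i$, then $1+|\prod T_i-I|\le\prod(1+e_i)$. Therefore

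$$1+|T-I|\le\frac{1+qu}{(1-pu^2)(1-qu^2)}.$$

Next,

$$G(I+F^*)b=(I+XE)^{-1}x+GG^*E^*r=x+h,\qquad \|h\|\le[\,u+(1+u)u\rho\,]\,\|x\|.$$

As $\hat x=T(x+h)$, we get

$$\|\hat x-x\|\le(1+|T-I|)(\|x\|+\|h\|)-\|x\|,$$

which gives (4.1). The last assertion follows in the same way from $\hat A^+=T(I+XE)^{-1}X(I+F^*)$. ∎

This gives the main result of the section.

THEOREM 4.2. *Let $A$ have any rank, let $A^+b\neq0$, and let the norms be compatible and symmetric. If $\delta<\delta_0(\kappa)$, then $A$ is $\varepsilon,\delta$-stable with respect to $b$ for $\varepsilon=\varepsilon(\delta,\kappa,\rho)$, and hence for $\varepsilon=\varepsilon(\delta,\kappa,\kappa(1+c))$. Moreover, for every perturbation with $\|E\|\le\delta\|A\|$,*

$$|\hat A^+-A^+|\le\varepsilon(\delta,\kappa,1+\kappa)\,|A^+|. \tag{4.2}$$

*Proof.* Take $p=q=1+\kappa$ in Lemma 4.1. Then

$$1+pu=\frac{1+\kappa t}{1-t},\qquad 1-pu^2=\frac{1-2t-\kappa t^2}{(1-t)^2},$$

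and (4.1) becomes (1.1). Now use §2(f). ∎

We compare this with [5], where the norms are submultiplicative. Let $\kappa_B,\kappa_C$ be the pseudocondition numbers of $B$ and $C$. Formulas (5.2) and (5.3) of [5] require

$$2\delta\,\kappa_B(1+\kappa_B)\,\kappa_C(1+\kappa_C)<1.$$

Since $\kappa\le\kappa_B\kappa_C$, this implies $\delta<1/(2\kappa(1+\kappa))<\delta_0(\kappa)$. For deficient rank we compare only the ranges, because the estimate of [5] uses different data and an additional hypothesis. The full rank estimates are compared in §7.

## 5. Optimality of the Bound

We first show that, outside the Euclidean norm, a symmetric perturbation can be made to act like an unsymmetric one in every place where $E$ or $E^*$ occurs in (3.1).

Let $\mathbb R^N$ be normed, and let $A_0$ be a real symmetric $N\times N$ matrix. Put $W=A_0^+$, $P_0=A_0W$ and $R=P_0-I$. Let $D\ne0$ be a real matrix, not necessarily symmetric, such that

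$$RD(WD)^kR=0\qquad(k\ge0). \tag{5.1}$$

Define formal power series in $\lambda$ by $\Gamma=(I-\lambda WD)^{-1}W$ and

$$Y(\lambda)=(I+\lambda RD\Gamma)(I-\lambda^2\Gamma DRD\Gamma)^{-1}(I-\lambda^2\Gamma^2DRD)^{-1}\Gamma(I+\lambda\Gamma DR)=\sum_{k\ge0}\lambda^kY_k.$$

This is the right side of (3.1) for $A_0$, with both $E$ and $E^*$ replaced by $-\lambda D$, and both $G$ and $G^*$ by $\Gamma$. Note that $Y_0=W$.

LEMMA 5.1. *Let $1\le s<2$, $b_0\in\mathbb R^N$ and $\Lambda<(\sum_{k\ge1}\|Y_kb_0\|^s)^{1/s}$, where the sum may be infinite. Give a direct sum of copies of $\mathbb R^N$ the norm $(\sum\|v_j\|^s)^{1/s}$, and put*

$$A=\operatorname{diag}(A_0,\dots,A_0),\qquad b=(b_0,0,\dots,0).$$

*For a suitable finite number of copies there is a symmetric perturbation $E$ on $A$ with $|E|\le|D|$ and $\|\hat x-x\|>\Lambda$. The same holds with $P_0Y_kb_0$ in place of $Y_kb_0$ and $P(\hat x-x)$ in place of $\hat x-x$.*

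The systems $(A,b)$ and $(A_0,b_0)$ have the same $\kappa$, $\rho$, $c$ and $\|x\|$.

*Proof.* Choose $L$ so that the terms with $k\le L$ already give a value above $\Lambda$. Multiplying $D$ by a scalar multiplies $Y_k$ by its $k$-th power. We may therefore shrink $D$ slightly, and it suffices to achieve $|E|\le|D|+o(1)$.

Index the copies by the vertices of the rooted tree of depth $L$ in which every vertex other than a leaf has $d$ children. Let $S$ send the coordinate vector of a vertex to $d^{-1/s}$ times the sum of those of its children, and send the leaves to zero. Then $S^{L+1}=0$. For any $N\times N$ matrix $V$ we have, using Hölder's inequality for the second estimate,

$$|V\otimes S|\le|V|,\qquad |V\otimes S^T|\le d^{\,1-2/s}|V|. \tag{5.2}$$

We let $d\to\infty$ with everything else fixed. The symbol $o(1)$ refers to the operator norm.

Put $K=-D\otimes S$ and $E_1=K+K^T$. By (5.2), $E_1=K+o(1)$.

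The substitution $\lambda^kV\mapsto V\otimes S^k$ is a ring homomorphism on power series. The image of a fixed series is bounded independently of $d$. Hence the image of a series with constant term $I$ has a uniformly bounded inverse, and an $o(1)$ change in that image changes the inverse by $o(1)$.

In particular $I+XE_1$ is nonsingular for large $d$, and by (5.1)

$$Z=P'E_1(I+XE_1)^{-1}P'=P'K(I+XK)^{-1}P'+o(1)=o(1).$$

Decompose the space into the range and the kernel of $A$. The leading block of $A+E_1$ is then nonsingular, and the symmetric matrix $Z$ is its Schur complement. So $E=E_1-Z$ is symmetric and $\operatorname{rank}(A+E)=\operatorname{rank}A$. Furthermore $XE=XE_1$ and $E=E^*=K+o(1)$.

Lemma 3.1 now applies, with $G=G^*$, and the remark on inverses gives

$$\hat A^+=\sum_{k=0}^LY_k\otimes S^k+o(1).$$

Place $b_0$ at the root, whose coordinate vector we call $e_0$. The vectors $S^ke_0$, $0\le k\le L$, have disjoint supports and $L_s$ norm one. Therefore

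$$\|\hat x-x\|^s\to\sum_{k=1}^L\|Y_kb_0\|^s.$$

The same argument applies after multiplication by $P=P_0\otimes I$. ∎

For the matrices $D$ of rank two that we need, $Y(\lambda)b_0$ can be found explicitly.

LEMMA 5.2. *Let $w_1,w_2,b_0$ be vectors and $\alpha,\beta$ linear functionals. Write $[v]=(\alpha(v),\beta(v))$ and $x_0=Wb_0$. Suppose that, for some numbers $\theta,\gamma,p$,*

$$\begin{gathered}\alpha R=0,\qquad Rw_2=0,\qquad Rb_0=\gamma Rw_1,\qquad\beta(Rw_1)=p,\\ [Ww_1]=(\theta,0),\qquad[Ww_2]=(0,\theta),\qquad[W^2w_2]=[x_0]=(1,0).\end{gathered}\tag{5.3}$$

*Let $Dv=t(\alpha(v)w_1+\beta(v)w_2)$ and*

$$U=\frac{\lambda t}{1-\theta\lambda t},\qquad\psi=\frac{1+\gamma pU}{1-pU^2},\qquad z=x_0+(\psi-1)W^2w_2+U\psi\,Ww_1.$$

*Then (5.1) holds and*

$$Y(\lambda)b_0=z+\frac{\alpha(Wz)}{1-pU^2}\,(pU^2\,Ww_2+U\,Rw_1). \tag{5.4}$$

*Proof.* We have $DWw_i=\theta tw_i$ and $DRw_1=ptw_2$. The range of $DR$ lies in the span of $w_2$, and $Rw_2=0$. This proves (5.1).

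Put $v_0=W^2w_2+UWw_1$. From $\Gamma=W(I-\lambda DW)^{-1}=W+\lambda\Gamma DW$ we obtain

$$\lambda t\,\Gamma w_i=UWw_i,\qquad\Gamma b_0=x_0+UWw_1,\qquad\lambda t\,\Gamma^2w_2=Uv_0.$$

Consequently

$$\Gamma(I+\lambda\Gamma DR)b_0=x_0+UWw_1+\gamma pUv_0. \tag{5.5}$$

Now $z=x_0+UWw_1+(\psi-1)v_0$ and $\alpha(z)=(1+\theta U)\psi$. Since $\lambda t(1+\theta U)=U$, it follows that $\lambda^2\Gamma^2DRDz=pU^2\psi v_0$. By the definition of $\psi$, the vector $(I-\lambda^2\Gamma^2DRD)z$ equals (5.5).

For any $v$, the identity $D\Gamma=(I-\lambda DW)^{-1}DW$ gives

$$\lambda RD\Gamma v=U\alpha(Wv)\,Rw_1,\qquad\lambda^2\Gamma DRD\Gamma v=pU^2\alpha(Wv)\,Ww_2.$$

Put $\sigma=\alpha(Wz)/(1-pU^2)$ and $v=z+pU^2\sigma Ww_2$. Then $\alpha(Wv)=\sigma$, so $(I-\lambda^2\Gamma DRD\Gamma)v=z$. Applying $I+\lambda RD\Gamma$ to $v$ gives (5.4). ∎

We record two consequences. As $\alpha P_0=\alpha$,

$$\alpha(P_0Y(\lambda)b_0)=(1+\theta U)\psi. \tag{5.6}$$

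If $\theta=1$ and $\varphi=\alpha+\beta$, then

$$\varphi(Y(\lambda)b_0)=(1+U)\psi+\alpha(Wz)\,\frac{pU(1+U)}{1-pU^2}. \tag{5.7}$$

The next lemma supplies the functionals. Put $\omega_k=1$ for $k\ge0$ and $\omega_k=\kappa^{|k|}$ for $k<0$.

LEMMA 5.3. *Let $\kappa>1$. There are distinct numbers $\zeta_1,\dots,\zeta_\ell\in(1/\kappa,1)$ and linear functionals $\mu_0,\dots,\mu_3$ on $\mathbb R^\ell$ such that the vectors $\zeta^k=(\zeta_1^k,\dots,\zeta_\ell^k)$ satisfy*

$$\mu_j(\zeta^k)=\delta_{jk}\quad(0\le k\le3),\qquad|\mu_j(\zeta^k)|\le\frac{\omega_k}{2+\kappa}\quad\text{for all other integers }k.$$

*Proof.* For $1/\kappa<\xi<1$ the sequence $(\xi^k/\omega_k)_{k\in\mathbb Z}$ lies in $c_0(\mathbb Z)$. Suppose a summable sequence $(a_k)$ annihilates all of these. Then $\sum a_k\xi^k/\omega_k$ is holomorphic in the annulus $1/\kappa<|\xi|<1$ and vanishes on an interval, so every $a_k$ is zero. By the Hahn–Banach theorem these sequences span a dense subspace.

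Approximate the unit sequences with indices $0,1,2,3$ by finite linear combinations of them. The $4\times4$ matrix of the entries with these indices is close to $I$. Recombining by its inverse makes those entries exact and keeps all others uniformly small. The coefficients of the resulting combinations define the $\mu_j$. ∎

THEOREM 5.4. *For $\kappa>1$ and $\rho\ge0$,*

$$\varepsilon^*(\delta,\kappa,\rho)=\begin{cases}\varepsilon(\delta,\kappa,\rho),&0<\delta<\delta_0(\kappa),\\ \infty,&\delta\ge\delta_0(\kappa).\end{cases}$$

*The supremum is approached with $A$ and $E$ real and symmetric. For each $c\ge1/\kappa$, the bound $\varepsilon(\delta,\kappa,\kappa(1+c))$ is likewise the best one in terms of $\delta,\kappa,c$. The constant in (4.2) is also best possible.*

*Proof.* The upper bound is Theorem 4.2. Since $\varepsilon\to\infty$ as $\delta\uparrow\delta_0$, it suffices to prove the lower bound for $\delta<\delta_0$. Put $p=1+\kappa$ and $\gamma=\rho/p$.

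*The matrix and the norm.* On $\mathbb R^\ell\oplus\mathbb R\oplus\mathbb R^\ell$ let $A_0=\operatorname{diag}(\zeta^{-1},0,\zeta^{-1})$, so that $W=\operatorname{diag}(\zeta^1,0,\zeta^1)$. Put

$$f_k=(\zeta^k,0,0),\quad g_k=(0,0,\zeta^k),\quad\nu=(0,1,0),\qquad w_1=f_0+\nu,\quad w_2=g_0.$$

Take as unit ball the closed absolutely convex hull of

$$w_1,\qquad f_0/\kappa,\qquad f_k/\omega_k\ \ (k\ne0),\qquad g_k/\omega_k\ \ (k\in\mathbb Z). \tag{5.8}$$

This set is bounded, and it spans the space because the $\zeta_i$ are distinct. Both $W$ and $A_0/\kappa$ map each vector of (5.8) to a multiple, of modulus at most one, of a vector of (5.8). So $|W|\le1$ and $|A_0|\le\kappa$.

*The functionals.* For $v=(v',\xi,v'')$ define

$$\alpha(v)=(\mu_1+\mu_2)(v')+(\mu_2+\mu_3)(v''),\qquad\beta(v)=\kappa\mu_0(v')-p\,\xi+\mu_1(v'').$$

Then

$$[w_1]=(0,-1),\qquad[f_0/\kappa]=[g_1]=(0,1),\qquad[f_1]=[f_2]=[g_2]=[g_3]=(1,0),\qquad[f_3]=[g_0]=(0,0).$$

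On the other vectors of (5.8), Lemma 5.3 gives $|\alpha|+|\beta|\le1$. Thus

$$|\alpha(v)|+|\beta(v)|\le\|v\|\quad\text{for all }v.$$

It follows that $|D|\le t$ and that $\varphi=\alpha+\beta$ has norm at most one. Testing with $\varphi$ shows that

$$\|w_1\|=\|f_1\|=1,\qquad\|f_0\|=\kappa,\qquad\|\nu\|=\|w_1-f_0\|=p.$$

In particular $|W|=1$ and $|A_0|=\kappa$.

*The error.* Let $b_0=f_0+\gamma\nu$. Then $x_0=f_1$ has norm one, and the residual has norm $\gamma p=\rho$. The range of $R$ is spanned by $\nu$, and $Rw_1=-\nu$. So (5.3) holds with $\theta=1$. Also

$$\alpha(Wz)=\alpha(f_2)+(\psi-1)\alpha(g_3)+U\psi\,\alpha(f_2)=(1+U)\psi.$$

Hence (5.7) reads

$$\varphi(Y(\lambda)b_0)=\frac{(1+U)(1+pU)(1+\rho U)}{(1-pU^2)^2}.$$

This series has nonnegative coefficients and constant term one. It converges at $\lambda=1$, where $U=u$. Therefore

$$\sum_{k\ge1}\|Y_kb_0\|\ge\varepsilon(\delta,\kappa,\rho).$$

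Lemma 5.1 with $s=1$ turns this into the required lower bound, since $|E|\le t=\delta|A|$.

*The remaining assertions.* Let $\rho=\kappa(1+c)$ with $c\ge1/\kappa$, so that $\gamma\ge1$. Then $b_0=\gamma w_1-(\gamma-1)f_0$ has norm at most $\gamma p-\kappa$, and $\varphi(b_0)=\kappa-\gamma p$. Hence $\|b_0\|/\|P_0b_0\|=\rho/\kappa-1=c$. For $\gamma=1$ we have $\rho=1+\kappa$ and $\|b_0\|=\|x_0\|=|W|=1$, which proves that (4.2) is sharp. ∎

## 6. The Hölder Norms

The norm in Theorem 5.4 was built for the purpose. We now work with the $L_s$ norms, which the direct sums of Lemma 5.1 preserve. We need a block whose orthogonal projection is nearly as large as its pseudocondition number.

LEMMA 6.1. *Let $1\le s<2$ and $1\le\chi<\kappa$. There are a nonnegative vector $a$ with $\|a\|_s\|a\|_{s'}=\chi\|a\|_2^2$ and a vector $e=(1,\dots,1)^T$ of some length $\ell$ such that*

$$W_1=\frac1{\ell^{1/s}\|a\|_{s'}}\begin{pmatrix}0&ae^T\\ea^T&0\end{pmatrix}$$

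*satisfies $|W_1|=1$ and $|W_1^+|\le\kappa$ in the $L_s$ norm. The ratio $\|a\|_\infty/\|a\|_2$ can be made arbitrarily small.*

*Proof.* Consider vectors $(1,\eta,\dots,\eta)$ with $j$ entries equal to $\eta$. The quotient $\|a\|_s\|a\|_{s'}/\|a\|_2^2$ equals 1 at $\eta=0$, and is at least $j^{1/s-1/2}/2$ at $\eta=j^{-1/2}$. So it takes the value $\chi$.

Repeating the vector many times does not change this quotient. It makes $\|a\|_\infty/\|a\|_2$ tend to zero and $\|a\|_s/\|a\|_{s'}$ tend to infinity.

Let $\ell$ be the least integer with $\ell^{2/s-1}\ge\|a\|_s/\|a\|_{s'}$. Then $|ae^T|\le|ea^T|=\ell^{1/s}\|a\|_{s'}$, so $|W_1|=1$. Finally,

$$W_1^+=\frac{\ell^{2/s-1}\|a\|_{s'}^2}{\|a\|_2^2}\,W_1,$$

and the scalar factor tends to $\chi$ as the number of repetitions grows. ∎

THEOREM 6.2. *Let $\kappa\ge3$.*

(a) *If $\delta<\delta_0(\kappa)$ and $\rho\ge0$, then $\tfrac16\,\varepsilon(\delta,\kappa,\rho)\le\varepsilon_1^*(\delta,\kappa,\rho)\le\varepsilon(\delta,\kappa,\rho)$.*

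(b) *If $\delta\ge\delta_0(\kappa)$, then $\varepsilon_1^*(\delta,\kappa,0)=\varepsilon_\infty^*(\delta,\kappa,0)=\infty$.*

(c) *If $1\le s\le\infty$, $s\ne2$, and $\delta>1/(\kappa\sqrt{\kappa-1})$, then $\varepsilon_s^*(\delta,\kappa,0)=\infty$.*

*Proof.* Let $1\le s<2$ to begin with. Let $\Pi$ be the cyclic shift on $\mathbb R^6$, with coordinate vectors $h_0,\dots,h_5$. Put $W_2=(\Pi+\Pi^{-1})/2$. Then $|W_2|=1$, and $W_2^{-1}=\Pi+\Pi^{-1}-\Pi^3$ has norm at most 3. Take

$$A_0=\operatorname{diag}(W_1^+,W_2^{-1},\kappa),$$

so that $|A_0|=\kappa$ and $|W|=1$. We call the two groups of coordinates of $W_1$ the $a$-part and the $e$-part. On them $P_0$ acts as $aa^T/\|a\|_2^2$ and $ee^T/\ell$. Elsewhere it is the identity.

*Proof of* (a). Let $s=1$, and let $a_1$ be a largest entry of $a$. Take for $w_1$ the corresponding coordinate vector, and take $w_2=h_0$. Define the functionals as follows.

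- $\alpha$ sums the coordinates of the $e$-part and those of $h_0,h_2,h_3,h_4$.
- $\beta$ sums the coordinates of $h_1,h_5$ and of the $a$-part, except that the coordinate of $w_1$ enters with a minus sign.

Then $|\alpha(v)|+|\beta(v)|\le\|v\|_1$, so $|D|\le t$. Moreover

$$p=\beta(Rw_1)=\|Rw_1\|_1=\chi+1-2a_1^2/\|a\|_2^2.$$

This is less than $1+\kappa$ and can be made arbitrarily close to it.

Put $\gamma=\rho/p$ and $b_0=A_0h_3-\gamma Rw_1$. Then $x_0=h_3$, the residual has norm $\rho$, and $Rb_0=\gamma Rw_1$. The $e$-part of a vector in the range of $R$ has sum zero, so $\alpha R=0$. The rest of (5.3), with $\theta=1$, follows from

$$Ww_1=e/\ell,\qquad Ww_2=\tfrac12(h_1+h_5),\qquad W^2w_2=\tfrac14(2h_0+h_2+h_4).$$

We also have $\alpha(Wx_0)=1$, $\alpha(W^3w_2)=\tfrac14$ and $\alpha(W^2w_1)=0$. Hence $\alpha(Wz)=(3+\psi)/4$, and (5.7) has nonnegative coefficients.

At $\lambda=1$ we have $U=u<(1+\kappa)^{-1/2}\le\frac12$, so $\alpha(Wz)\ge(1+u)\psi/6$. Consequently

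$$\sum_{k\ge1}\|Y_kb_0\|_1\ge\frac16\left[\frac{(1+u)(1+pu)(1+\rho u)}{(1-pu^2)^2}-1\right].$$

Apply Lemma 5.1 and let $p\to1+\kappa$. This gives the lower bound in (a). The upper bound is Theorem 4.2.

*A reduction for* (b) *and* (c). Suppose that, for some $s<2$ and with $\gamma=0$, we can make $\sum_{k\ge1}\|P_0Y_kb_0\|^s$ arbitrarily large while $\|x_0\|=1$ and $|D|\le t$. Then $b_0=P_0b_0$ and $\|b_0\|\le\kappa$. By Lemma 5.1, the operator norm of

$$V=P(\hat A^+-A^+)P$$

can be made arbitrarily large.

The matrices $A,A^+,E,V$ are symmetric, so each has the same norm in $L_s$ and in $L_{s'}$. In either norm, choose a unit vector $v$ with $\|Vv\|=|V|$ and put $b=Pv$. Then $r=0$, $0<\|x\|\le1$ and $\|\hat x-x\|\ge|V|/\kappa$. Thus

$$\varepsilon_s^*(\delta,\kappa,0)=\varepsilon_{s'}^*(\delta,\kappa,0)=\infty.$$

*Proof of* (b). It suffices to take $\delta=\delta_0(\kappa)$, so that $(1+\kappa)u^2=1$. Use the construction of (a) with $\gamma=0$. By (5.6),

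$$\sum_{k\ge1}\|P_0Y_kb_0\|_1\ge\frac{1+u}{1-pu^2}-1,$$

and this tends to infinity as $p\uparrow1+\kappa$.

*Proof of* (c). In view of (b) and the reduction, we may assume $1<s<2$. Choose $\chi<\kappa$ with $(\chi-1)t^2>1$. The projection $aa^T/\|a\|_2^2$ has norm $\chi$. So there is a unit vector $w_1$ in the $a$-part with $p=\|Rw_1\|_s\ge\chi-1$. Let $\beta$ be a functional of norm one, supported on the $a$-part, with $\beta(Rw_1)=p$.

Put $w_2=3^{-1/s}(h_0+h_2+h_4)$. Let $\alpha$ be a functional of norm one, supported on the same three coordinates, with $\alpha(w_2)=1$. The disjointness of the supports gives $|D|\le t$.

With $b_0=A_0w_2$ we have $x_0=w_2=W^2w_2$, and (5.3) holds with $\theta=\gamma=0$. By (5.6),

$$\alpha(P_0Y(\lambda)b_0)=(1-pt^2\lambda^2)^{-1}.$$

Since $pt^2>1$, the coefficients of this series are unbounded, and the reduction applies. ∎

For $\kappa\ge3$ and every $s\ne2$, the threshold for a bound independent of the dimension therefore lies between

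$$\frac1{\kappa(1+\sqrt{1+\kappa})}\qquad\text{and}\qquad\frac1{\kappa\sqrt{\kappa-1}}.$$

Both are asymptotic to $\kappa^{-3/2}$. For $s=2$, Wedin's theorem gives such a bound for all $\delta<1/\kappa$. We have not determined the exact function $\varepsilon_s^*$ for an individual $s$.

## 7. Applications

(a) *The Test for Stability in Column Selection.*

The algorithm of [5, §6] chooses columns $B$ of $A$ and tests $\tilde A=BB^+A$ for $\varepsilon,\delta$-stability. Compute $\kappa$ and $\rho$ for the system $(\tilde A,b)$. By Theorem 4.2 one may accept $\tilde A$ whenever

$$\delta<\delta_0(\kappa)\qquad\text{and}\qquad\varepsilon(\delta,\kappa,\rho)\le\varepsilon.$$

By Theorem 5.4, for $\kappa>1$, no test that uses only these two numbers and is valid in all dimensions and all compatible symmetric norms can accept more.

(b) *Modification of a Model of Full Rank.*

If $A$ has full column rank, take $q=0$ and $p=1+\kappa$ in Lemma 4.1. For $\delta<\delta_0(\kappa)$ this gives

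$$1+\frac{\|\hat x-x\|}{\|x\|}\le\frac{1+(\kappa-1)t+\kappa ct}{1-2t-\kappa t^2}. \tag{7.1}$$

Theorem 4.4 of [5] has $(1+\kappa ct)/(1-\alpha_0)$ on the right, where $\alpha_0=t(1+\kappa+t)$ must be less than one. Our bound is never larger, because

$$(1+(\kappa-1)t)(1-\alpha_0)=1-2t-\kappa^2t^2-(\kappa-1)t^3\le1-2t-\kappa t^2.$$

For full row rank take $p=\rho=0$. The right side of (7.1) is then replaced by $(1+\kappa t)/(1-2t-\kappa t^2)$, and again this does not exceed the bound of [5].

For full column rank, the proof of Lemma 3.1 also gives

$$(\hat A^*\hat A)^{-1}=G\hat PG^*=(I+M)^{-1}(I+XE)^{-1}(A^*A)^{-1}(I+E^*X^*)^{-1}.$$

Estimating the factors as in Lemma 4.1, we obtain for the covariance matrix, when $\delta<\delta_0(\kappa)$,

$$\frac{|(\hat A^*\hat A)^{-1}-(A^*A)^{-1}|}{|(A^*A)^{-1}|}\le\frac{2t+\kappa t^2}{1-2t-\kappa t^2}.$$

The leading term is $2t$, in place of $(1+\kappa)t$ in formula (6.2) of [5].
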